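# THE EXACT LINEARIZATION ERROR OF A PARALLEL ROBBINS–MONRO METHOD UNDER ARBITRARY BOUNDED COMPUTATION TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the parallel Robbins–Monro method each processor updates one component of the state and takes a variable time to do so. We fix the noise and study the worst case over all computation times bounded by $M$. We assume bounded i.i.d. innovations, Lipschitz coefficients that are smooth at the root, a Lyapunov function valid for all processor speeds, and a symmetric Jacobian with largest eigenvalue $-\rho$. Let the gain be $1/n$, let $\rho>M$, and let the noise of one processor depend to first order on the component of another noisy processor. Then the worst distance between the algorithm and its linearization is almost surely of exact order $(\log n)^{3/4}/n$, whereas non-anticipating times give $O(\log\log n/n)$. For $\rho>M/2$ we obtain an iterated logarithm bound uniform over the computation times. We also obtain asymptotic normality whenever their averages converge to constants, however they depend on the noise.

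## §1. Introduction

Kushner and Yin [3] introduced a parallel Robbins–Monro (RM) algorithm in which every processor works on one component at its own random pace. Yin and Zhu [2] proved strong consistency, and Zhu and Yin [1] studied the convergence speed and the limit distribution. The computation times in [1] may at first depend on state and noise. However, the rate theorem assumes convergence of the noise series along the realized times, and the normality theorem excludes the dependence altogether.

Later work covers general update patterns [4], [5], asymptotic normality under delays [6], schedulers that see the random choices already made [7], and data-dependent delays [8]. These results treat one scheduling mechanism at a time, and the mechanism does not see future noise. The deterministic theory of chaotic relaxation [9], in contrast, covers all bounded schedules at once. It is natural to ask the same of the RM algorithm. Give each processor its noise sequence in advance, as one does by fixing the seeds of a simulation. How much can the computation times alone then do to the error? We know of no published result on this question.

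The classical RM process is almost surely close to a weighted sum of the noise [10], [11], and its limit theorems follow from this. We show that the approximation holds uniformly over all schedules, and we find its exact error. Under conditions (A1)–(A4) below, with gain $1/n$ and $\rho>M$, the worst error is of order $(\log n)^{3/4}/n$ for all large $n$.

The difficulty is that the second order term is no longer a martingale. It is an area between two random walks, and the schedule decides how their steps are interleaved. This leads to maximizing a sum of products $\xi_k\eta_l$ over the lattice points below a monotone curve. For independent weights, problems of this kind are governed by the exponent $3/4$ of Leighton and Shor [12]; see also [13], [14]. We adapt their construction and Talagrand's chaining argument [13] to our weights, which are built from only $O(n)$ independent variables.

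Section 2 contains the formulation and the conditions. Section 3 proves the uniform consistency that we need, and shows that among nonincreasing RM gains the exact condition for it, in the class (A1)–(A2), is $\sum\varepsilon_n^{3/2}<\infty$. Section 4 reduces the error to areas, Section 5 estimates the largest area, and Section 6 gives the main theorem. Section 7 derives the iterated logarithm bound and asymptotic normality.

## §2. The Algorithm

Fix an integer $M\ge2$. A *schedule* $\tau$ for $r$ processors is a family of integers with
$$\tau^i_0=1,\qquad 1\le \tau^i_{k+1}-\tau^i_k\le M\qquad(i\le r,\ k\ge0).$$
Processor $i$ reads the state at time $\tau^i_k$, uses the innovation $\gamma^i_k\in R^d$, and writes at time $\tau^i_{k+1}$. With a nonrandom initial value $x_1$, the algorithm is
$$x^i_{\tau^i_{k+1}}=x^i_{\tau^i_k}+\varepsilon_{\tau^i_k}\big(b^i(x_{\tau^i_k})+\sigma^i(x_{\tau^i_k})'\gamma^i_k\big),\tag{2.1}$$
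and $x^i_t$ is constant on $[\tau^i_k,\tau^i_{k+1})$. The gains are positive and nonincreasing, with $\sum\varepsilon_t=\infty$ and $\sum\varepsilon_t^2<\infty$. Let $\sigma(x)$ be the $r\times rd$ block diagonal matrix with blocks $\sigma^i(x)'$. The root of $b$ is placed at $0$.

**(A1)** The $\gamma^i_k$ are independent and bounded, have mean zero, and for each $i$ are identically distributed. The functions $b$ and $\sigma$ are globally Lipschitz.

**(A2)** There is a $C^2$ function $v$ with bounded second derivatives such that $v(0)=0$, $v(x)\ge c|x|^2$ for some $c>0$, and
$$v_x(x)'\mu^{-1}b(x)<0$$
for all $x\neq0$ and all diagonal matrices $\mu$ with entries in $[1,M]$.

**(A3)** As $x\to0$,
$$b(x)=Dx+O(|x|^2),\qquad \sigma(x)=\sigma(0)+\sum_jx^j\partial_j\sigma(0)+O(|x|^2).$$
The matrix $D$ is symmetric, with largest eigenvalue $-\rho$, and $\kappa=\rho/M>1/2$.

Put $q_i=E(\sigma^i(0)'\gamma^i_0)^2$ and $Q=\operatorname{diag}(q_1,\dots,q_r)$. The last condition is needed only for the lower bound in Section 6.

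**(A4)** For some $i\ne j$, we have $q_j>0$ and $E(\partial_j\sigma^i(0)'\gamma^i_0)^2>0$.

**Remark.** Condition (A2) requires the Lyapunov inequality of [1] for all possible speeds. It holds if $b=-v_x$, where $v$ is $C^2$ and strongly convex with bounded Hessian. The inequality $\rho>M/2$ is the one in [1]. Unlike [1], we restrict the growth of $b$ and take bounded independent innovations, and we use no truncations.

A random schedule is *non-anticipating* if, for some filtration $(\mathcal F_t)$, each $\tau^i_k$ is a stopping time, $\gamma^i_k$ is $\mathcal F_{\tau^i_k+1}$-measurable, and $E(\gamma^i_k\mid\mathcal F_{\tau^i_k})=0$. The length of an iteration may then depend on the state and on the noise of that iteration. Nonrandom schedules are non-anticipating.

It is convenient to spread each iteration over its duration. For $\tau^i_k\le t<\tau^i_{k+1}$ put
$$P^i_t=(\tau^i_{k+1}-\tau^i_k)^{-1},\qquad w^i_t=P^i_t\gamma^i_k .$$
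Let $P_t=\operatorname{diag}(P^i_t)$, let $w_t$ be the vector with blocks $w^i_t$, and let $W_n=\sum_{t<n}w_t$. Define $N^i$, $\Gamma^i$ and $y^i$ by linear interpolation of
$$N^i(\tau^i_k)=k,\qquad \Gamma^i(k)=\sum_{l<k}\gamma^i_l,\qquad y^i_{\tau^i_k}=x^i_{\tau^i_k}.$$
Then $W^i_t=\Gamma^i(N^i(t))$.

The letters $c,C$ denote positive nonrandom constants. Unless a particular schedule is specified, $O$ and $o$ are uniform over all schedules, but may depend on the noise. Put $\bar\varepsilon_t=\varepsilon_{\max(t-2M,1)}$ and $\nu_t=\bar\varepsilon_t^2+\bar\varepsilon_t-\varepsilon_t$, so that $\sum\nu_t<\infty$.

**Lemma 1.** *Under* (A1), *we have* $|x_t-y_t|+|y_{t+1}-y_t|\le C\bar\varepsilon_t(1+|y_t|)$ *and*
$$\big|y_{t+1}-y_t-\varepsilon_t\big(P_tb(y_t)+\sigma(y_t)w_t\big)\big|\le C\nu_t(1+|y_t|).\tag{2.2}$$

*Proof.* On any fixed time interval the iterates have a nonrandom bound, so only large $t$ matter. Let $m_t=\max_{s\le t}2^{s-t}(1+|x_s|)$. By (2.1), $|x_{t+1}-x_t|\le C\bar\varepsilon_tm_t\le m_t/2$ from a nonrandom time on. After that time the equality $m_t=1+|x_t|$, once it holds, holds forever. Until it holds, $m_t$ is halved at each step, and $m_t\ge1$. Hence $m_t\le C(1+|x_t|)$ for all $t$.

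It follows that $|x_s-x_t|+|y_t-x_t|\le C\bar\varepsilon_t(1+|x_t|)$ for $t-M<s\le t$. Finally,
$$y^i_{t+1}-y^i_t=P^i_t\varepsilon_s\big(b^i(x_s)+\sigma^i(x_s)'\gamma^i_k\big),\qquad s=\tau^i_k\le t<\tau^i_{k+1}.$$
Replacing $\varepsilon_s$ by $\varepsilon_t$ and $x_s$ by $y_t$ gives (2.2). ∎

## §3. Uniform Consistency

Choose $t_0$ with $\varepsilon_{t_0}\le1$, and define blocks $[t_m,t_{m+1}]$ by
$$\theta_m=\varepsilon_{t_m},\qquad h_m=\lfloor1/\theta_m\rfloor,\qquad t_{m+1}=t_m+3h_m .$$
Call block $m$ *regular* if $\theta_{m+1}\ge\theta_m/2$. For $p>0$, the sum of $\varepsilon_t^{1+p}$ over $t_m\le t<t_{m+1}$ is at most $3\theta_m^p$, and is at least $c\theta_m^p$ on a regular block. Along the other blocks $\theta_m$ decreases geometrically. Therefore
$$\sum\theta_m^p<\infty\iff\sum\varepsilon_t^{1+p}<\infty.\tag{3.1}$$

Put $V=\log(1+v)$ and $g=V_x'\sigma$. By (A2), $|V_x|\le C/(1+|x|)$ and $|V_{xx}|\le C/(1+|x|)^2$. So $g$ is bounded, and Lemma 1 gives $|g(y_{t+1})-g(y_t)|\le C\bar\varepsilon_t$.

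**Lemma 2.** *Assume* (A1), (A2) *and* $\sum\varepsilon_t^{3/2}<\infty$. *Then a.s. the series* $\sum\varepsilon_tg(y_t)w_t$ *converges uniformly over all schedules.*

*Proof.* On block $m$, the maximum and the total variation of $\varepsilon_tg(y_t)$ are at most $C\theta_m$. By summation by parts, the sum over any subinterval of the block is bounded by
$$C\theta_m\sum_i\operatorname{osc}(\Gamma^i;I^i_m),\qquad I^i_m=N^i([t_m,t_{m+1}]).$$
The intervals $I^i_m$ have disjoint interiors and lengths at least $3h_m/M$, and they tend to infinity uniformly in $\tau$. Since $N^i(t)<t$, the interval $I^i_m$ meets $[t_k,t_{k+1}]$ only if $k\le m$. In that case $\theta_m\le\theta_k$ and $h_m\ge h_k$. Thus each $[t_k,t_{k+1}]$ meets at most $M+2$ of the $I^i_m$.

The tails of our series are therefore dominated by tails of
$$C\sum_i\sum_k\theta_k\operatorname{osc}(\Gamma^i;[t_k,t_{k+1}]).$$
This does not involve the schedule. By Doob's inequality its mean is at most $C\sum\theta_k^{1/2}$, which is finite by (3.1). ∎

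**Theorem 1.** (a) *If* (A1), (A2) *hold and* $\sum\varepsilon_t^{3/2}<\infty$, *then* $\sup_\tau|x_n|\to0$ *a.s.*

(b) *Let* $\sum\varepsilon_t^{3/2}=\infty$ *and* $\delta>0$. *There are a problem with* $r=3$ *satisfying* (A1), (A2) *and an initial value such that, with probability greater than* $1-\delta$, *some schedule with computation times in* $\{1,2\}$ *gives* $|x_n|\to\infty$.

*Proof.* (a) Let $\psi(x)=\min_\mu(-V_x(x)'\mu^{-1}b(x))$, with $\mu$ as in (A2). This function is continuous and is positive for $x\ne0$. Taylor's formula and Lemmas 1 and 2 give
$$V(y_n)\le V(y_m)-\sum_{m\le t<n}\varepsilon_t\psi(y_t)+\delta_m\qquad(n\ge m),\tag{3.2}$$
where $\delta_m\downarrow0$ a.s. and $\delta_m$ does not depend on $\tau$. So all trajectories lie in one compact set.

Given $\eta>0$, take $m$ with $\delta_m<\eta$. On the part of this compact set where $V\ge\eta$, the function $\psi$ has a positive lower bound. Since $\sum\varepsilon_t=\infty$, there is an $n_1$, independent of $\tau$, such that $V(y_t)<\eta$ for some $t\in[m,n_1]$. By (3.2), $V(y_n)<2\eta$ for all $n\ge n_1$. Lemma 1 transfers the conclusion to $x_n$.

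(b) Write $u=(x^2,x^3)'$. Let $J$ be rotation by $\pi/2$, and put $R_0=\prod_t(1+\varepsilon_t^2)^{1/2}$. Take $d=2$, $\gamma^1_k$ uniform on $\{-1,1\}^2$, and
$$\sigma^1=u,\qquad\sigma^2=\sigma^3=0,\qquad b^1=-f(x^1),$$
$$(b^2,b^3)'=-(1-|x^1|)^+\frac u{1+|u|}+\beta(x)Ju .$$
Here $f$ is a Lipschitz function with $sf(s)>0$ for $s\ne0$, to be chosen last. The function $\beta$ is bounded and Lipschitz. It equals $1$ when $x^1\ge3$ and $|u|\le R_0$, and vanishes when $x^1\le2$ or $|u|\ge R_0+1$.

To check (A2), take
$$v=K(x^1)^2+|u|^2\big(1-\chi_1(x^1)\chi_2(|u|)\big),$$
where the smooth function $\chi_1$ rises from $0$ to $1$ on $[1,2]$, and the smooth function $\chi_2$ falls from $1$ to $0$ on $[R_0+1,R_0+2]$. For large $K$, $\partial_1v$ has the sign of $x^1$. Also $v_u=2u$ where $|x^1|<1$, and $v_u=0$ where $\beta\neq0$. Hence all products $b^i\partial_iv$ are nonpositive, and one is negative if $x\ne0$.

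Let processors 2 and 3 take unit times, starting from $u_1=(1,0)'$. As long as $x^1\ge3$, they follow the nonrandom sequence $u_{t+1}=(I+\varepsilon_tJ)u_t$. It satisfies $1\le|u_t|\le R_0$ and turns through the angle $\arctan\varepsilon_t$ at step $t$.

Processor 1 takes unit times until $t_0$. In block $m$ it performs either $h_m$ iterations of length 1 followed by $h_m$ of length 2, or the reverse. Both patterns use the same innovations. Let $Z_m,\tilde Z_m$ be the two resulting block sums of $\varepsilon_{\tau^1_k}u_{\tau^1_k}'\gamma^1_k$, and choose the pattern with the larger sum.

Number the iterations of the block from $0$. For $h_m/2\le k\le h_m$, iteration $k$ starts at $t_m+k$ in one pattern and at $t_m+2k$ in the other. On a regular block the angle between the two values of $u$ lies in $[c,1]$, so the two coefficient vectors differ by at least $c\theta_m$. Khintchine's inequality gives
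$$E\max(Z_m,\tilde Z_m)=\tfrac12E|Z_m-\tilde Z_m|\ge c\theta_mh_m^{1/2}\ge c\theta_m^{1/2}.$$
On other blocks the mean is nonnegative. By (3.1), the means have infinite sum.

The blocks are independent. The largest absolute partial sum in block $m$ has second moment at most $C\theta_m$, and $\sum\theta_m<\infty$. Hence the sum $U_t$ of these noise terms over the iterations finished by time $t$ tends to $+\infty$ a.s.

By Egorov's theorem there is a nonrandom sequence $\lambda_t\uparrow\infty$ such that $U_t\ge\lambda_t$ for all $t$, with probability greater than $1-\delta$. Choose $f$ nonincreasing on $[3,\infty)$ and decaying so fast that $\sum_t\varepsilon_tf(3+\lambda_t-\lambda_1)\le1$. Start at $x^1_1=4-\lambda_1$. On the above event, induction gives
$$x^1_t\ge x^1_1+U_t-1\ge3+\lambda_t-\lambda_1\to\infty.\qquad∎$$

**Remark.** For one non-anticipating schedule, $\sum\varepsilon_t^2<\infty$ suffices. Indeed, by Lemma 1 the series in Lemma 2 differs by a convergent series from the sum of the $L^2$-bounded martingales $\sum_k\varepsilon_{\tau^i_k}\partial_iV(x_{\tau^i_k})\sigma^i(x_{\tau^i_k})'\gamma^i_k$. Thus for $\varepsilon_n=n^{-a}$ with $1/2<a\le2/3$, each fixed schedule converges almost surely, but in general the exceptional null set cannot be chosen independently of the schedule.

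## §4. $x_n=O\big((\log\log n/n)^{1/2}\big)$

From now on $\varepsilon_n=1/n$ and (A1)–(A3) hold. Put
$$L_n=\log\log(n+16),\qquad a_n=(L_n/n)^{1/2},\qquad \ell_n=(\log n)^{3/4}.$$
The law of the iterated logarithm for the walks $\Gamma^i$ gives $W_n=O(na_n)$ a.s. The *linearization* of the algorithm is
$$z_1=0,\qquad z_{t+1}=z_t+\frac1t\big(P_tDz_t+\sigma(0)w_t\big).\tag{4.1}$$
For each schedule, $z_n$ is a weighted sum of the innovations.

**Lemma 3.** *Let* $\alpha\in\{1,2\}$, *and suppose that for* $t\ge m$
$$e_{t+1}=(I+P_tD/t)e_t+t^{-\alpha}(F_{t+1}-F_t).$$
*Then for* $n\ge m$
$$\Big|e_n-\frac{F_n-F_m}{n^\alpha}\Big|\le C\Big(\frac mn\Big)^\kappa|e_m|+C\sum_{t=m}^n\Big(\frac tn\Big)^\kappa\frac{|F_t-F_m|}{t^{\alpha+1}}.$$

*Proof.* Put $|x|_D^2=-x'Dx$. Then
$$(Dx)'P_t(Dx)\ge|Dx|^2/M\ge\kappa|x|_D^2,\tag{4.2}$$
so $|(I+P_tD/t)x|_D^2\le(1-2\kappa/t+C/t^2)|x|_D^2$. The product of these matrices from time $t$ to time $n$ therefore has norm at most $C(t/n)^\kappa$.

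We may take $F_m=0$. The sequence $\bar e_t=e_t-t^{-\alpha}F_t$ satisfies
$$\bar e_{t+1}=(I+P_tD/t)\bar e_t+t^{-\alpha-1}P_tDF_t+\big(t^{-\alpha}-(t+1)^{-\alpha}\big)F_{t+1},$$
and iteration gives the assertion. ∎

**Lemma 4.** *Almost surely,* $\sup_\tau(|x_n|+|y_n|)=O(a_n)$.

*Proof.* By Theorem 1, $m_t=\sup_\tau|y_t|\to0$. Lemma 1 shows that $x_t-y_t$ and $y_{t+1}-y_t$ are $O(1/t)$, and that
$$y_{t+1}=(I+P_tD/t)y_t+(G_{t+1}-G_t)/t,\qquad G_{t+1}-G_t=\sigma(y_t)w_t+O(|y_t|^2+1/t),\tag{4.3}$$
with $G_1=0$. Summation by parts gives
$$\sum_{t<n}\sigma(y_t)w_t=O\Big(|W_n|+\sum_{t\le n}|W_t|/t\Big)=O(na_n).$$
Let $K_n=\max_{t\le n}m_t/a_t$. Then $\sum_{t<n}m_t^2\le K_n\sum_{t<n}m_ta_t=K_n\,o(na_n)$. Since $\kappa>1/2$, Lemma 3 with $\alpha=1$ yields $m_n/a_n\le O(1)+o(1)K_n$. Hence $K_n$ is bounded. ∎

Define the *areas* as the $d\times d$ matrices
$$A^{ij}_n=\sum_{t<n}w^i_t(W^j_t)'.$$

**Lemma 5.** *The sequence* $e_t=y_t-z_t$ *satisfies the recursion of Lemma 3 with* $\alpha=2$, $F_1=0$ *and, a.s.,*
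$$F^i_n=\sum_j\partial_j\sigma^i(0)'A^{ij}_n\,\sigma^j(0)+O(nL_n).\tag{4.4}$$

*Proof.* Subtract (4.1) from (4.3). By (A3) and Lemma 4,
$$F_{t+1}-F_t=\sum_jty^j_t\,\partial_j\sigma(0)w_t+O(L_t).$$
Write $ty_t=\sigma(0)W_t+p_t$. The part $\sigma(0)W_t$ produces the areas in (4.4). By (4.3),
$$p_{t+1}-p_t=y_{t+1}+P_tDy_t+(\sigma(y_t)-\sigma(0))w_t+O(a_t^2)=O(a_t).$$
Since $W_t=O(ta_t)$, summation by parts gives $\sum_{t<n}p^j_tw_t=O(n^2a_n^2)=O(nL_n)$. ∎

## §5. The Largest Area

In this section $(\xi_k)$ and $(\eta_l)$ are two independent sequences, each consisting of i.i.d. bounded vectors of mean zero. Let $\Phi_n$ be the set of Lipschitz functions on $[0,n]$ that vanish at $0$ and have slopes in $[1/M,M]$. For $\varphi\in\Phi_n$ and $m\le n$ put
$$X_m(\varphi)=\sum_{0\le k<m}\ \sum_{0\le l<\varphi(k)}\xi_k'\eta_l .$$
For a finite real matrix $B$, let $\|B\|_2$ be its Hilbert–Schmidt norm and $\|B\|$ its operator norm, and put
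$$\|B\|_*=\max_m\Big|\sum_{k<m}\sum_lB_{kl}\,\xi_k'\eta_l\Big|.$$
We begin with a maximal form of the decoupled Hanson–Wright inequality.

**Lemma 6.** *For* $u>0$, *we have* $P\{\|B\|_*>C(\sqrt u\,\|B\|_2+u\|B\|)\}\le Ce^{-u}$.

*Proof.* Treating the coordinates separately, we may assume that the variables are scalars bounded by 1. Their moment generating functions are then dominated by that of a standard normal variable. Replace first the $\xi_k$ and then the $\eta_l$ by normal variables. If $\beta_j$ are the singular values of $B$, this gives
$$E\exp\Big(\lambda\sum B_{kl}\xi_k\eta_l\Big)\le\prod_j(1-\lambda^2\beta_j^2)^{-1/2}\le\exp(\lambda^2\|B\|_2^2)$$
for $|\lambda|\,\|B\|\le1/2$. Given $(\eta_l)$, the partial sums in $m$ form a martingale. Apply Doob's inequality to its exponential and optimize over $\lambda$. ∎

The next lemma is a uniform norm version of Talagrand's ellipsoid theorem; see [13, Chapter 4]. We include a direct proof.

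**Lemma 7.** *There are sets* $T_j\subset\Phi_n$, $j\ge0$, *with* $\log|T_j|\le C2^j$ *and the following property. For every* $\varphi\in\Phi_n$ *there are* $\varphi_j\in T_j$ *and numbers* $c_j$ *such that*
$$\|\varphi-\varphi_j\|_\infty\le Cn2^{-j}c_j,\qquad\sum_jc_j^2\le C.$$

*Proof.* By scaling, take $n=1$. Expand $\varphi(s)-\varphi(1)s$ in the Faber–Schauder tents of height 1. Let $f_m$ be the vector of coefficients belonging to the dyadic intervals of length $2^{-m}$, with $\varphi(1)$ appended when $m=0$. Its dimension $d_m$ lies in $[2^m,2^{m+1}]$. The derivatives of the tents are orthogonal, so $\sum_m2^m|f_m|^2\le M^2$.

Let $c_j$ be the least integer power of 2 such that
$$c_j\ge2^{-j},\qquad c_j\ge2^{m/2}|f_m|\,2^{-|m-j|/8}\quad\text{for all }m.$$
Then $\sum c_j^2\le C$, and $c_j$ has at most $j+C$ possible values.

Fix $j$ and put $\delta_m=c_j2^{-j-|m-j|/8}$. Round the entries of $f_m/\delta_m$ towards zero, obtaining an integer vector $k_m$. Call $(c_j,k_0,k_1,\dots)$ the code of $\varphi$. Two functions with the same code differ by at most $4\sum\delta_m\le C2^{-j}c_j$. Moreover,
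$$|k_m|_1\le|k_m|^2\le s_m:=2^{2j-m+|m-j|/2}.$$

The number of vectors in $\mathbb Z^p$ with $|k|_1\le s$ is at most $\binom{2p+\lfloor s\rfloor}{2p}$. The logarithm of this number is at most
$$\min\{2p\log(e+es/(2p)),\ s\log(e+2ep/s)\}.$$
Take $p=d_m$ and $s=s_m$. For $m\le j$ the first bound is at most $C2^m(j-m+1)$. For $m>j$ the second is at most $C2^{j-(m-j)/2}(m-j)$. The sum over $m$ is at most $C2^j$. Let $T_j$ contain one function for each code that occurs. ∎

**Lemma 8.** *With probability at least* $1-C\exp(-c\sqrt{\log n})$, *the following hold.*

(a) $|X_m(\varphi)|\le Cn\ell_n$ *for all* $\varphi\in\Phi_n$ *and* $m\le n$.

(b) *If* $E(\xi_0'\eta_0)^2>0$, *there is a* $\varphi\in\Phi_n$ *with slopes in* $[1,2]$ *such that* $X_m(\varphi)\ge cn\ell_n$ *for all* $m\in[n/8,n]$.

*Proof.* We may assume that $n$ is large.

(a) Let $B(\varphi)$ have entries $1_{\{l<\varphi(k)\}}$ for $0\le k<n$ and $0\le l\le Mn$. If $\|\varphi-\tilde\varphi\|_\infty=\Delta$, the nonzero entries of $B=B(\varphi)-B(\tilde\varphi)$ satisfy $|l-\varphi(k)|\le\Delta$. There are at most $2\Delta+1$ of them in a row and at most $2M\Delta+1$ in a column. Hence
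$$\|B\|_2^2\le Cn(\Delta+1),\qquad\|B\|\le C(\Delta+1).\tag{5.1}$$

Let $K=\lceil\log_2n\rceil$, and let $j_0$ be the least integer with $2^{j_0}\ge\sqrt K$. Apply Lemma 6, with $u$ a large multiple of $2^j$, to the differences given by all pairs in $T_j\times T_{j-1}$, for $j_0<j\le K$. Apply it also, with $j=j_0$, to the matrices given by $T_{j_0}$, whose norms are at most $Cn$. All these estimates hold outside an event of probability $C\sum_{j\ge j_0}e^{-2^j}\le Ce^{-\sqrt K}$.

Now let $\varphi\in\Phi_n$ and $\Delta_j=\|\varphi_j-\varphi_{j-1}\|_\infty\le Cn2^{-j}(c_j+c_{j-1})$. Since $\|\varphi-\varphi_K\|_\infty\le C$, we have $\|B(\varphi)-B(\varphi_K)\|_*\le Cn$. By (5.1),
$$\begin{aligned}\|B(\varphi)\|_*&\le Cn\sqrt K+C\sum_{j_0<j\le K}\Big(\sqrt{2^jn(\Delta_j+1)}+2^j(\Delta_j+1)\Big)\\&\le Cn\Big(\sqrt K+\sum_{j\le K}(c_j^{1/2}+c_j)\Big).\end{aligned}$$
As $\sum c_j^2\le C$, Hölder's inequality bounds this by $CnK^{3/4}$.

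(b) Let $R$ be an even integer, to be fixed below. Let $K$ now be the largest integer with $n_0=R^{3K}\le n/8$, and put $\beta=1/(8\sqrt K)$. We start from $\varphi_0(s)=3s/2$ and add tents in $K$ stages.

At stage $j$, divide $[0,n_0]$ into $N_j=R^{K+j}$ intervals of length $h=R^{2K-j}$. The function $\varphi_{j-1}$ is linear on each such interval $J$. Call $J$ *active* if the slope there lies in $[5/4,7/4]$. Let $\Lambda_J$ be the tent on $J$ with slopes $\pm\beta$, and put
$$Z_J=X_n(\varphi_{j-1}+\Lambda_J)-X_n(\varphi_{j-1}).$$
We obtain $\varphi_j$ by adding $\Lambda_J$ for every active $J$ with $Z_J>0$.

All slopes remain in $[1,2]$. The derivatives of the added tents are orthogonal, so
$$\int_0^{n_0}(\dot\varphi_{j-1}-3/2)^2\le n_0K\beta^2=n_0/64 .$$
Hence at least three quarters of the intervals are active at each stage.

Fix for the moment one possible value of $\varphi_{j-1}$, regarded as a nonrandom function. For active $J$, the variable $Z_J$ involves only the $\xi_k$ with $k$ interior to $J$ and the $\eta_l$ with $l$ interior to $\varphi_{j-1}(J)$. These $Z_J$ are therefore independent. Each is a sum of $n_J$ uncorrelated terms of mean zero, where
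$$n_J\ge\beta h^2/4-h\ge\beta h^2/8 .$$
Thus $EZ_J^2=n_JE(\xi_0'\eta_0)^2$, and $EZ_J^4\le Cn_J^2$ by Lemma 6. Hölder's inequality gives $EZ_J^+=\frac12E|Z_J|\ge c\sqrt{n_J}$. By the Paley–Zygmund inequality,
$$P\{Z_J\ge c_0\sqrt\beta\,h\}\ge p,$$
with $c_0,p>0$ independent of $R$. By Chernoff's bound, at least $pN_j/4$ active intervals satisfy $Z_J\ge c_0\sqrt\beta\,h$, except with probability $\exp(-pN_j/16)$.

The function $\varphi_{j-1}$ has at most $2^{N_1+\dots+N_{j-1}}\le2^{2N_j/R}$ possible values. Choose $R$ with $(2\log2)/R\le p/32$. Then the last conclusion holds for all stages and all these values, except with probability $K\exp(-pR^K/32)$. In particular it holds for the random functions actually constructed.

Each stage then gains at least $cN_j\sqrt\beta\,h=cn_0\sqrt\beta$. So for $m\ge n_0$,
$$X_m(\varphi_K)-X_m(\varphi_0)\ge cn_0K\sqrt\beta\ge cn\ell_n .$$
Finally, Lemma 6 gives $\max_m|X_m(\varphi_0)|\le Cn\sqrt{\log n}$ with the required probability. ∎

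## §6. $\sup_\tau|x_n-z_n|\asymp(\log n)^{3/4}/n$

Given a schedule and $i,j\le r$, put $\varphi(k)=N^j(\tau^i_k)$ and interpolate linearly. Then $\varphi\in\Phi_n$, and $l<\varphi(k)$ means exactly that $\tau^j_l<\tau^i_k$. During one iteration of processor $i$, the vector $W^j_t$ changes by a bounded amount. Hence
$$\Big|A^{ij}_n-\sum_{k:\,\tau^i_k<n}\gamma^i_k\Big(\sum_{l<\varphi(k)}\gamma^j_l\Big)'\Big|\le Cn.\tag{6.1}$$

**Lemma 9.** *Almost surely,* $\sup_\tau|A^{ij}_n|\le Cn\ell_n$ *for all large* $n$, *and* $\sup_\tau|A^{ii}_n|=O(nL_n)$. *For each non-anticipating schedule,* $A^{ij}_n=O(nL_n)$ *a.s. for all* $i,j$.

*Proof.* For $i\ne j$, apply Lemma 8(a) to each matrix entry in (6.1), and use the Borel–Cantelli lemma along the powers of 2.

For a non-anticipating schedule, the terms of the sum in (6.1) are martingale differences in $k$. Let $n$ be a power of 2, and consider the terms with $k<n$. Delete those whose inner sum exceeds $C_1\sqrt{nL_n}$ in norm. If $C_1$ is large, the law of the iterated logarithm shows that a.s. nothing is deleted for large $n$. By the maximal Azuma inequality, the modified martingale exceeds $C_2nL_n$ in norm with probability at most $C(\log n)^{-2}$, if $C_2$ is large. This is summable along the powers of 2, which proves the last assertion.

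For $i=j$ we have $\varphi(k)=k$. The martingale is then the same for every schedule, so the bound just obtained is uniform. ∎

The main result now follows.

**Theorem 2.** *Assume* (A1)–(A3) *and* $\varepsilon_n=1/n$.

(a) *Almost surely,* $\sup_\tau|x_n-z_n|$ *is* $O(n^{-\kappa})$ *if* $\kappa<1$, *is* $O(\ell_n\log n/n)$ *if* $\kappa=1$, *and is* $O(\ell_n/n)$ *if* $\kappa>1$. *In all cases it is* $o(n^{-1/2})$.

(b) *If* $\rho>M$ *and* (A4) *holds, there are nonrandom* $c,C>0$ *such that a.s., for all large* $n$,
$$c\,\frac{(\log n)^{3/4}}n\le\sup_\tau|x_n-z_n|\le C\,\frac{(\log n)^{3/4}}n .$$

(c) *If* $\rho>M$, *then* $|x_n-z_n|=O(\log\log n/n)$ *a.s. for each non-anticipating schedule. If moreover* (A4) *fails, this bound is uniform over all schedules.*

*Proof.* Since $x_n-y_n=O(1/n)$, it suffices to treat $e_n=y_n-z_n$. Lemmas 5 and 9 give $|F_t|\le Ct\ell_t$ for large $t$. Lemma 3 with $m=1$ yields (a) and the upper bound in (b).

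For a non-anticipating schedule, the same lemmas give $F_t=O(tL_t)$. If (A4) fails, the terms with $j\ne i$ in (4.4) vanish a.s., and this estimate is uniform. Lemma 3 then gives (c).

For the lower bound, let $i$ be as in (A4). Fix $\delta\in(0,1/2]$ and put $s_k=\lfloor(1+\delta)^k\rfloor$. Write $s=s_k$ and $h=s_{k+2}-s_k$. We apply Lemma 8, with $h$ in place of $n$, to the innovations with indices at least $s-1$. Part (a) is applied to all pairs of coordinates belonging to distinct processors. Part (b) is applied to
$$\xi_l=\gamma^i_{s-1+l},\qquad\eta_l=\sum_{j\ne i}\big(\sigma^j(0)'\gamma^j_{s-1+l}\big)\,\partial_j\sigma^i(0).$$
This is permitted because
$$E(\xi_0'\eta_0)^2=\sum_{j\ne i}q_j\,E(\partial_j\sigma^i(0)'\gamma^i_0)^2>0 .$$
Since $\log h$ grows linearly in $k$, the exceptional probabilities are summable. So a.s. both conclusions hold for all large $k$. Let $\varphi$ be the function supplied by part (b).

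Let $s_{k+1}\le n<s_{k+2}$, so that $\delta n\le h\le2\delta n$ for large $k$. Consider the schedule in which all computation times equal 1, except that
$$\tau^i_{s-1+l}=s+\lceil\varphi(l)\rceil,\qquad0\le l\le h .$$
These exceptional computation times belong to $\{1,2\}$. The number $m$ of iterations that processor $i$ starts in $[s,n)$ lies between $(n-s)/2$ and $h$, and hence in $[h/8,h]$.

For $s\le t\le n$, the increment of any area from $s$ to $t$ differs by $O(nL_n)$ from the area formed with $W-W_s$ in place of $W$. Therefore (4.4), (6.1) and Lemmas 8 and 9 give, for large $n$,
$$\max_{s\le t\le n}|F_t-F_s|\le C\delta n\ell_n,\qquad F^i_n-F^i_s=X_m(\varphi)+O(nL_n)\ge c\delta n\ell_n,$$
with $c,C$ independent of $\delta$. Up to time $s$ our schedule is the nonrandom one with unit times, so $e_s=O(L_s/s)$ by (c). Lemma 3, started at time $s$, now yields
$$e^i_n\ge(c\delta-C\delta^2)\frac{\ell_n}n-O\Big(\frac{L_n}n\Big).$$
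A sufficiently small $\delta$ completes the proof. ∎

**Remark.** The error in Theorem 2 can be the actual convergence speed of a component. Take $r=2$, $d=1$, innovations $\pm1$, $b(x)=-\rho x$ with $\rho>M$, and $\sigma^2=1$. Let $\sigma^1(x)$ be the second component of $x$. Then $z^1_n=0$. The proof shows that $\sup_\tau|x^1_n|$ has exact order $(\log n)^{3/4}/n$, although $x^1_n=O(\log\log n/n)$ a.s. for each non-anticipating schedule.

## §7. Iterated Logarithm and Asymptotic Normality

By Theorem 2(a), first order questions can be settled for $z_n$. We use the following consequence of Strassen's theorem [15]. Let $\xi_k$ be i.i.d. bounded vectors of mean zero, with independent coordinates of variance at most $q$. Then a.s. there are, for each $n$, vectors $u_0,\dots,u_{n-1}$ such that
$$\sum_{k<n}|u_k|^2\le2qL_n,\qquad\max_{m\le n}\Big|\sum_{k<m}(\xi_k-u_k)\Big|=o(na_n).\tag{7.1}$$

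**Theorem 3.** *Assume* (A1)–(A3) *and* $\varepsilon_n=1/n$, *and let* $q=\max_iq_i$. *Then a.s.*
$$\limsup_n\ \sup_\tau\frac{-n\,x_n'Dx_n}{2\log\log n}\le\frac{\rho q}{2\rho-M}.$$
*If all* $q_i$ *are equal, equality holds, and it is attained by the schedule whose computation times all equal* $M$.

*Proof.* Apply (7.1) to $\xi^i_k=\sigma^i(0)'\gamma^i_k$, and put $\bar u^i_t=u^i_k$ for $\tau^i_k\le t<\tau^i_{k+1}$. Fix $\delta\in(0,1)$ and let $m=\lceil\delta n\rceil$. Define
$$\zeta_m=0,\qquad\zeta_{t+1}=\zeta_t+P_t(D\zeta_t+\bar u_t)/t .$$
By (7.1), the partial sums of $\sigma(0)w_t-P_t\bar u_t$ up to time $n$ are $o(na_n)$. Since $z_m=O(a_m)$, Lemma 3 gives
$$|z_n-\zeta_n|\le\big(O(\delta^{\kappa-1/2})+o(1)\big)a_n,\tag{7.2}$$
where the constant in $O$ does not depend on $\delta$.

Put $g_t=-D\zeta_t$ and $H_t=(t-1)|\zeta_t|_D^2$. Using (4.2) and completing the square, we get for $m\le t<n$
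$$\begin{aligned}H_{t+1}-H_t&=|\zeta_t|_D^2+2g_t'P_t(\bar u_t-g_t)+t^{-1}|P_t(\bar u_t-g_t)|_D^2\\&\le-(2-\kappa^{-1}-C/t)\,g_t'P_tg_t+2g_t'P_t\bar u_t+(C/t)\,\bar u_t'P_t\bar u_t\\&\le\big((2-\kappa^{-1})^{-1}+o(1)\big)\,\bar u_t'P_t\bar u_t .\end{aligned}$$
For every schedule, $\sum_{t<n}\bar u_t'P_t\bar u_t\le\sum_{k<n}|u_k|^2\le2qL_n$. Also $(2-\kappa^{-1})^{-1}=\rho/(2\rho-M)$. Sum over $t$, use (7.2) and Theorem 2(a), and let $\delta\to0$. This proves the inequality.

Now let all $q_i=q>0$ and let all computation times equal $M$. Take a unit vector $f$ with $Df=-\rho f$, and put $Y_t=f'z_t$. During iteration $k$,
$$Y_{t+1}=(1-\kappa/t)Y_t+\frac{f'\xi_k}{Mt}.$$
Let $\pi_n=\prod_{\kappa<t<n}(1-\kappa/t)\sim cn^{-\kappa}$. Along $n\equiv1\pmod M$, the variables $Y_n/\pi_n$ are eventually the partial sums of the independent variables $f'\xi_k$, with weights asymptotic to $c^{-1}(Mk)^{\kappa-1}$. Thus $n\operatorname{Var}Y_n\to q/(2\rho-M)$. Kolmogorov's law of the iterated logarithm for bounded summands gives
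$$\limsup_n\frac{nY_n^2}{2\log\log n}=\frac q{2\rho-M}.$$
Since $-z_n'Dz_n\ge\rho Y_n^2$, equality follows. ∎

In the last theorem no independence between the schedule and the noise is assumed.

**Theorem 4.** *Assume* (A1)–(A3) *and* $\varepsilon_n=1/n$. *Let* $\tau$ *be any random schedule such that* $\tau^i_k/k\to\mu^i$ *in probability, where the* $\mu^i$ *are constants. Put* $\mu=\operatorname{diag}(\mu^i)$ *and* $H=\mu^{-1}D+I/2$. *Then*
$$\sqrt n\,x_n\xrightarrow{\ \mathcal D\ }N(0,\Sigma),\qquad\Sigma=\int_0^\infty e^{Ht}\mu^{-1}Q\,e^{H't}\,dt .$$

*Proof.* Put $\hat W^i_t=\Gamma^i(\lfloor(t-1)/\mu^i\rfloor)$ and $\hat w_t=\hat W_{t+1}-\hat W_t$. Define $\hat z_t$ by (4.1), with $\mu^{-1}$ and $\hat w_t$ in place of $P_t$ and $w_t$.

The vectors $\sigma(0)\hat w_t$ are independent and bounded, and their covariances have Cesàro limit $\mu^{-1}Q$. The coefficient of $\sigma(0)\hat w_t$ in $\sqrt n\,\hat z_n$ is bounded by $C\sqrt n\,t^{-1}(t/n)^\kappa$, which tends to zero uniformly in $t<n$. The product of the matrices $I+\mu^{-1}D/t$ over $un\le t<n$ tends to $u^{-\mu^{-1}D}$, locally uniformly in $u\in(0,1]$. Since $u^{2\kappa-2}$ is integrable at zero,
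$$n\operatorname{Cov}\hat z_n\to\int_0^1u^{-\mu^{-1}D}\,\mu^{-1}Q\,\big(u^{-\mu^{-1}D}\big)'\,\frac{du}{u^2}=\Sigma .$$
Lindeberg's theorem gives $\sqrt n\,\hat z_n\to N(0,\Sigma)$ in distribution. The coefficient bound and the recursion also give
$$E|\hat z_t|^2\le C/t,\qquad E|\hat z_t-\hat z_s|\le C\sqrt{t-s}/s\quad(s\le t\le2s).\tag{7.3}$$

The difference $z_t-\hat z_t$ satisfies the recursion of Lemma 3 with $\alpha=1$ and
$$F_n=\sigma(0)(W_n-\hat W_n)+\sum_{t<n}(P_t-\mu^{-1})D\hat z_t .$$
By Lemma 3 and Theorem 2(a), it suffices to prove that $E|F_n|=o(\sqrt n)$.

By monotonicity, $N^i(n)/n\to1/\mu^i$ in probability. For any $\delta>0$, the inequalities of Doob and Cauchy–Schwarz give
$$E|W^i_n-\hat W^i_n|\le C\sqrt{\delta n}+C+C\sqrt n\,P\{|N^i(n)-n/\mu^i|>\delta n\}^{1/2}.$$
So the first part of $F_n$ is $o(\sqrt n)$ in $L^1$.

For the second part, divide $[1,n)$ into $m$ nearly equal intervals. Discard the first, and on each of the others replace $\hat z_t$ by its value at the left endpoint. By (7.3), the $L^1$ error is at most $C\sqrt{n/m}\,(1+\log m)$. On each interval, $n^{-1}\sum(P_t-\mu^{-1})$ is bounded and tends to zero in probability, because the sums of $P^i_t$ are increments of $N^i$. By Cauchy–Schwarz and (7.3), the modified sum is $o(\sqrt n)$ in $L^1$ for fixed $m$. Letting $m\to\infty$ finishes the proof. ∎

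**Remark.** For $r=1$, Theorem 4 gives $\Sigma=q_1/(2\rho-\mu^1)$, as the classical RM theorem does for constant computation times. This agrees with Lemma 4 of [1]; the further factor $1/\mu^i$ in Theorem 2 of [1] does not occur.
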